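# Implicit differentiation can converge to a maximum unless the inner problem and the linear system share their solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel algorithms based on implicit differentiation track the solutions of two subproblems, the inner problem and a linear system, while the outer variable moves. The SOBA algorithm of Dagréou, Ablin, Vaiter and Moreau gives both subproblems the same step size. We show that this choice decides which stationary points can attract the iterates. For single-loop methods with arbitrary linear momentum, and for methods with nested gradient loops, we prove a dichotomy. If the two solvers coincide, every strict saddle of the value function is unstable, whatever the outer step size. If they differ at all, there is a quadratic problem on which the method converges to the global *maximum* from every initialization. This happens even when the linear system is solved exactly. We deduce that SOBA almost surely avoids strict saddles at every ratio of outer to inner step size. We also show that an existing tuning-free method can converge to a local maximum, and that a variant with a shared step size almost surely avoids strict saddles.

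## 1 Introduction

Hyperparameter selection and data reweighting are commonly written as bilevel problems

$$\min_{x\in\mathbb R^d}h(x)=F(z^*(x),x),\qquad z^*(x)=\arg\min_{z\in\mathbb R^p}G(z,x),\tag{1}$$

where $G$ is strongly convex in $z$. Computing $\nabla h(x)$ requires both $z^*(x)$ and the solution $v^*(x)=-[\nabla^2_{11}G]^{-1}\nabla_1F$ of a linear system at $(z^*(x),x)$. Dagréou et al. [7] move the triple $y=(z,v,x)$ along the directions

$$D_z=\nabla_1G,\qquad D_v=\nabla^2_{11}G\,v+\nabla_1F,\qquad D_x=\nabla^2_{21}G\,v+\nabla_2F,\tag{2}$$

with all derivatives taken at $(z,x)$. With full batches, the iteration is

$$z^{t+1}=z^t-\rho_zD_z(y^t),\quad v^{t+1}=v^t-\rho_vD_v(y^t),\quad x^{t+1}=x^t-\gamma D_x(y^t).\tag{3}$$

Its fixed points correspond to the stationary points of $h$ [7, Proposition 2.1].

In [7], the choice $\rho_z=\rho_v$ is motivated by the similar conditioning of the two subproblems. Other methods give the subproblems different step sizes or different numbers of steps, and first-order analyses treat this as a matter of cost. However, (3) is not a gradient method, so its attracting points need not be minimizers. We ask: *which stationary points can attract the iterates, and does it matter that $z$ and $v$ are updated in the same way?*

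**Contributions.** In Section 2 we describe a class of single-loop and nested schemes, which includes momentum, extrapolation and exact solves. Our main result, in Section 3, is that **strict saddles are always unstable if and only if the two subproblems use the same solver**. Every other scheme **converges globally to the maximizer** of some problem with two outer variables. We then prove that **SOBA avoids strict saddles at every step size ratio**, without injected noise, and that this fails as soon as $\rho_z\ne\rho_v$. Finally, we show that the failure affects a method with a global convergence guarantee, S-TFBO [21], and we give a **tuning-free method that avoids strict saddles**. Section 4 contains an example that can be checked by hand.

**Related work.** Convergence to stationary points is well understood for single-loop methods [6, 7, 22] and nested methods [2, 13, 14]. Second-order stationary points have been reached by methods that approximate the derivatives of $h$ accurately and then apply a perturbed or second-order step [4, 12, 20]. These guarantees use parameters chosen from the constants of the problem. Our results require no accuracy of the inner iterates and no separation of time scales.

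The closest earlier work is in design optimization. Griewank [10] studies one-shot iterations in which the adjoint solver is derived from the state solver. He reduces their spectrum to a determinant involving a symmetric projected Hessian and uses it to locate real eigenvalues. For (3) with $\rho_z=\rho_v$, Lemma 3.3 and the idea of Theorem 3.4 should be credited to that work. A related argument appears in [11] for primal-dual methods. To our knowledge, the necessity of a common solver is new, as are the consequences for stochastic and adaptive bilevel methods.

In the min-max case $G=-F$, gradient descent-ascent can have spurious attractors [15], but not under strong concavity [9]. They are also absent when the linear system is solved exactly [8]. Theorem 3.5 shows that neither strong convexity nor an exact linear solve protects a general bilevel method.

Passing from instability to almost sure avoidance is classical for deterministic iterations [16] and for sufficiently rich noise [17], and has been studied for AdaGrad [1]. Qiu et al. [18] remove the condition on the noise by a pathwise argument. They require the weighted noise series to converge, which in general fails for the steps $t^{-1/2}$ of [7]. We follow their overall strategy with a different local estimate.

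**Notation.** Subscripts $1$ and $2$ denote derivatives in $z$ and $x$, and $D=(D_z,D_v,D_x)$. Norms are Euclidean or spectral, and $\mathrm i^2=-1$. The *index* of a stationary point $x^*$ is the number of negative eigenvalues of $\nabla^2h(x^*)$. A *strict saddle* is a stationary point of positive index. We use the same name for the triple $y^*=(z^*(x^*),v^*(x^*),x^*)$.

## 2 Framework

### 2.1 First family: single-loop schemes

A *rule* is a pair of real polynomials $\alpha=\sum_j\alpha_j\lambda^j$ and $\beta=\sum_j\beta_j\lambda^j$ such that:

- $\alpha$ is monic, $\deg\beta<\deg\alpha$ and $\beta(1)>0$;
- $1$ is a simple root of $\alpha$, and its other roots lie in the open unit disc.

Applied to $z$, the rule is the explicit recursion

$$\sum_j\alpha_jz^{t+j}=-\sum_j\beta_jD_z(y^{t+j}).$$

Its *symbol* is $k=\alpha/\beta$. With step size $\rho$ and momentum $\theta\in[0,1)$, the gradient, heavy-ball, Nesterov and optimistic updates have the respective symbols

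$$\frac{\lambda-1}{\rho},\qquad\frac{(\lambda-1)(\lambda-\theta)}{\rho\lambda},\qquad\frac{(\lambda-1)(\lambda-\theta)}{\rho((1+\theta)\lambda-\theta)},\qquad\frac{\lambda(\lambda-1)}{\rho(2\lambda-1)}.$$

A *single-loop scheme* assigns a rule to each of $z$, $v$ and $x$. It is **matched** if $k_z=k_v$ as rational functions. The outer rule is arbitrary.

### 2.2 Second family: nested schemes

A *loop* performs $K\ge1$ gradient steps of positive sizes $\rho_1,\dots,\rho_K$. Its residual polynomial is $q(a)=\prod_j(1-\rho_ja)$. An exact solve counts as a loop with $q=0$.

One iteration of a *nested scheme* has three stages:

1. Run a loop from $z^t$ along $D_z(\cdot,v^t,x^t)$ to get $z^{t+1}$.
2. Run a loop from $v^t$ along $D_v(z^{t+1},\cdot,x^t)$ to get $v^{t+1}$.
3. Set $x^{t+1}=x^t-\gamma D_x(z^{t+1},v^{t+1},x^t)$, where $\gamma>0$.

Here we put $\alpha_x=\lambda-1$ and $\beta_x=\gamma$. The scheme is **matched** if $q_z=q_v$.

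## 3 Theoretical analysis

All proofs are in Appendix B. Appendix A lists the consequences for known methods.

### 3.1 Background and assumptions

The first assumption holds throughout. It ensures that $h$ is $C^2$.

**Assumption 3.1.** $F$ is $C^2$, $G$ is $C^3$, and $\nabla^2_{11}G\succeq\mu I$ for some $\mu>0$.

The second is used only in Section 3.5.

**Assumption 3.2.** $\nabla F$, $\nabla G$ and $\nabla^2G$ are Lipschitz, $\nabla_1F(z^*(x),x)$ is bounded, and $h$ is bounded below.

A scheme iterates a $C^1$ map on its last few iterates. Each stationary point $x^*$ gives a fixed point, and we write $\mathcal J$ for the Jacobian there. At this point we set

$$A=\nabla^2_{11}G,\qquad B=\nabla^2_{12}G,\qquad M=\nabla^2_{(z,x)}\big(F+\langle v,\nabla_1G\rangle\big),$$

with $v$ held at $v^*(x^*)$.

### 3.2 Fundamental lemma

We describe a solver by its *gain*, which measures how it follows a target moving like $\lambda^t$ in a direction of curvature $a$:

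$$\phi(a,\lambda)=\frac{a\beta(\lambda)}{\alpha(\lambda)+a\beta(\lambda)}\ \text{ for a rule},\qquad\phi(a,\lambda)=\frac{\lambda(1-q(a))}{\lambda-q(a)}\ \text{ for a loop}.$$

The *poles* at $x^*$ are the roots of these denominators, for both solvers and all eigenvalues $a$ of $A$. We say that *the solvers converge* if all poles lie in the open unit disc. This is linear stability of $(z,v)$ when $x$ is frozen. Define

$$W_\bullet(\lambda)=\begin{pmatrix}-\phi_\bullet(A,\lambda)A^{-1}B\\ I\end{pmatrix},\qquad H(\lambda)=W_v(\lambda)^\top MW_z(\lambda).$$

**Lemma 3.3.** *If $\lambda\ne0$ is not a pole, then $\ker(\mathcal J-\lambda I)$ has the same dimension as the kernel of*

$$\boxed{S(\lambda)=\alpha_x(\lambda)I+\beta_x(\lambda)H(\lambda).}$$

*If $1$ is not a pole, then $H(1)=\nabla^2h(x^*)$.*

The inner solver acts on the right of $M$ and the linear solver acts on its left. When they agree, $H(\lambda)$ is symmetric.

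### 3.3 The dichotomy

**Theorem 3.4 (Matched schemes).** *Consider a matched scheme and a stationary point of index $\iota$ with no pole in $[1,\infty)$. Then $\mathcal J$ has $\iota$ linearly independent eigenvectors with real eigenvalues $\lambda_1,\dots,\lambda_\iota>1$.*

*For (3) with $\rho_z=\rho_v=\rho$, this holds for all $\rho,\gamma>0$. In that case, if $-\nu_1\le\dots\le-\nu_\iota$ are the negative eigenvalues of $\nabla^2h(x^*)$, then*

$$\lambda_j\ge1+\frac{\nu_j}{\gamma^{-1}+K_0\rho^{-1}},\qquad K_0=2\|M\|\Big(1+\frac{\|B\|}{\mu}\Big)\frac{\|B\|}{\mu^2}.$$

Our main result is that no other scheme has this property.

**Theorem 3.5 (Unmatched schemes).** *For every unmatched scheme, there are quadratic functions $F$ and $G$ satisfying Assumption 3.1, with $d=2$, such that:*

1. *both solvers converge;*
2. *$h(x)=-c\|x\|^2$ for some $c>0$;*
3. *from every initialization, the iterates converge linearly to $y=0$.*

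*For nested schemes and for (3), one can take $p=4$. For (3) with $1/2\le\rho_v/\rho_z\le2$, one can also take the inner condition number equal to $2$, with $\rho_z\|\nabla^2G\|$ and $\gamma\|\nabla^2F\|$ bounded by an absolute constant.*

By the last statement, a small mismatch does not require large smoothness constants. A single class of problems with fixed constants contains attracting maxima for ratios $\rho_v/\rho_z$ arbitrarily close to $1$, and none at ratio $1$.

Call a scheme *safe* if, on every problem, $\mathcal J$ has spectral radius greater than $1$ at each strict saddle where the solvers converge. The two theorems give

$$\boxed{\text{A scheme is safe if and only if it is matched.}}$$

To prove Theorem 3.5, we identify $\mathbb R^2$ with $\mathbb C$, so that $H$ becomes a scalar function. A mismatch lets us give it complex coefficients while keeping $H(1)<0$. We use this freedom to place all the zeros of $S$ in the unit disc. The mechanism resembles gyroscopic stabilization in mechanics. The delicate case is that of two rules that agree to high order at $\lambda=1$.

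Three comments delimit the result.

*The outer dimension is minimal.* For any scheme with convergent solvers, $\det S(\lambda)>0$ for large real $\lambda$. If $\det\nabla^2h(x^*)<0$, there is therefore an eigenvalue in $(1,\infty)$. Hence no example exists with $d=1$.

*The value function can be made coercive.* Replace $F$ by

$$\chi F+(1-\chi)\sqrt{1+\|x\|^2},\tag{4}$$

where $\chi(z,x)$ is smooth, compactly supported and equal to $1$ on a large ball. The new outer function has bounded derivatives of all positive orders, and Assumption 3.2 holds. If the ball is large enough, trajectories from a prescribed bounded set are unchanged. They now converge to a strict local maximum.

*The example depends on the scheme.* Fix a problem and convergent solvers, and let the outer gradient step $\gamma$ tend to $0$. Then $S(1+\gamma s)/\gamma\to sI+\nabla^2h(x^*)$, so a given strict saddle eventually becomes unstable, by Hurwitz's theorem. Matching removes the need to know how small $\gamma$ must be. This matters when step sizes come from a grid search or an adaptive rule.

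### 3.4 Analysis of SOBA

Let $F=\frac1m\sum_jF_j$ and $G=\frac1n\sum_iG_i$, with each $F_j$ of class $C^2$ and each $G_i$ of class $C^3$. SOBA runs (3) with $F_j$ and $G_i$ in place of $F$ and $G$, drawing independent uniform indices at each step. We take step sizes $\eta_t(\bar\rho_z,\bar\rho_v,\bar\gamma)$, where

$$\eta_t>0,\qquad\sum_t\eta_t=\infty,\qquad\eta_t\log t\to0.$$

This includes the schedule $t^{-1/2}$ of [7].

**Theorem 3.6 (Limit points of SOBA).**

1. *Fix any $\xi>0$, and take $\bar\rho_z=\bar\rho_v=\bar\rho$ and $\bar\gamma=\xi\bar\rho$. Let $y^0$ have a density and be independent of the indices. For all but countably many $\bar\rho>0$, the probability that $y^t$ converges to a strict saddle is zero.*
2. *Let $\bar\rho_z\ne\bar\rho_v$ and $\bar\gamma$ be positive. Take the problem of Theorem 3.5 for these three step sizes, split in any way into polynomials $F_j,G_i$ of degree at most two. From every initialization, $x^t$ converges almost surely to the maximizer of $h$.*

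In the first statement the saddles need not be isolated, and the sampling noise may be degenerate or zero.

### 3.5 Tuning-free step sizes

Adaptive methods converge without knowing the constants of the problem. Their steps stop shrinking once the directions are small, so they need not reach the regime of small $\gamma$.

S-TFBO [21, Algorithm 2] is iteration (3), up to the sign of $v$, with

$$\rho_z=u_z^{-1/2},\qquad\rho_v=\max(u_z,u_v)^{-1/2},\qquad\gamma=\rho_vu_x^{-1/2}.$$

Each positive accumulator $u_\bullet$ is increased by $\|D_\bullet(y^t)\|^2$ before step $t$. The method satisfies $\frac1T\sum_{t<T}\|\nabla h(x^t)\|^2=O(\log^4(T)/T)$.

**Proposition 3.7.** *For every choice of initial accumulators, there is a problem on which S-TFBO converges to a nondegenerate local maximum from a nonempty open set of initial points. The problem satisfies Assumptions 3.1 and 3.2, with $F$ Lipschitz and $h$ coercive.*

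A shared step size removes this behavior. Starting from $u^0>1$, run (3) with

$$\boxed{u^{t+1}=u^t+\|D(y^t)\|^2,\qquad\rho_z^t=\rho_v^t=(u^{t+1})^{-1/4},\qquad\gamma^t=(u^{t+1})^{-1/2}.}\tag{5}$$

**Theorem 3.8 (Tuning-free convergence to minimizers).** *Under Assumptions 3.1 and 3.2, method (5) satisfies $\sum_t\|\nabla h(x^t)\|^2<\infty$ from every initialization. For almost every $(y^0,u^0)$, the sequence $x^t$ does not converge to a strict saddle. If $h$ is coercive and its stationary points are nondegenerate, then $x^t$ converges to a local minimizer for almost every $(y^0,u^0)$.*

The first claim follows the two-phase analysis of AdaGrad-Norm [19]. The second uses Theorem 3.4 for all step sizes, since we have no control over their limits.

## 4 An explicit example

Identify $\mathbb R^2$ with $\mathbb C$, and let $w=(x,z_1,z_2)\in\mathbb C^3$. Take

$$G=\tfrac12|z_1-x|^2+|z_2-x|^2,\qquad F=\tfrac12w^*\begin{pmatrix}0&98-510\mathrm i&210\mathrm i\\98+510\mathrm i&149&-270-45\mathrm i\\-210\mathrm i&-270+45\mathrm i&45\end{pmatrix}w.$$

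Then $z^*(x)=(x,x)$ and $h(x)=-75|x|^2$. With $(\rho_z,\rho_v,\gamma)=(0.03,0.06,0.01)$, iteration (3) is a linear map $I-0.03J$ on $\mathbb C^5$, and

$$\begin{aligned}\det(sI+J)&=s^5+9s^4+(126+30\mathrm i)s^3+(254+600\mathrm i)s^2+(-700+1020\mathrm i)s-800\\&=(s+1+\mathrm i)(s+1+2\mathrm i)(s+1+3\mathrm i)(s+2+6\mathrm i)(s+4-12\mathrm i).\end{aligned}$$

All eigenvalues of $I-0.03J$ have modulus below $0.975$, so every trajectory converges to the maximizer. If the linear solver is *slowed down* to $\rho_v=0.03$, Theorem 3.4 applies and almost every trajectory is unbounded, as for gradient descent on $h$.

## 5 Conclusion

Among the schemes considered, using one solver for both subproblems is exactly the condition under which strict saddles are always unstable. Improving only one of the two solvers, with momentum, extra steps or an exact solve, can turn a maximum into an attractor. Our counterexamples are worst-case constructions, and we make no claim about how often they arise in applications. Our avoidance results are asymptotic, and they do not cover the random memory of the variance-reduced algorithm SABA [7].

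## A Comparison of methods

The table refers to full-batch versions with constant parameters.

| Method | Safe? |
|---|---|
| SOBA [7] | Yes |
| Moving average on the outer direction [6] | Exactly when $\rho_z=\rho_v$ |
| Momentum on $z$ and $v$ | Exactly when the symbols agree |
| Warm-started gradient loops [2, 13] | Exactly when step sizes and loop lengths agree |
| Finite inner loop with exact linear solve (the limit of long Neumann series [14]) | No |
| Exact inner solve with finite linear loop | No |
| Both subproblems solved exactly | Yes |

## B Proofs

### B.1 Proof of Lemma 3.3

In terms of deviations from $y^*$, the linearized directions are

$$D_z=Az+Bx,\qquad D_v=Av+M_{11}z+M_{12}x,\qquad D_x=B^\top v+M_{21}z+M_{22}x.$$

Eigenvectors for $\lambda$ correspond to solutions $\lambda^t(z,v,x)$ of the linearized scheme. Let $(\hat z,\hat v)$ be the values passed to the other updates. They are $(z,v)$ in a single-loop scheme and $\lambda(z,v)$ in a nested scheme.

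For a rule, the equation for $z$ is $(\alpha(\lambda)I+\beta(\lambda)A)z=-\beta(\lambda)Bx$. For a loop, it is $\lambda z=q(A)z-(I-q(A))A^{-1}Bx$. The equation for $v$ has the same form, with $Bx$ replaced by $M_{11}\hat z+M_{12}x$. Since $\lambda$ is not a pole, they have the unique solutions

$$\hat z=-\phi_z(A,\lambda)A^{-1}Bx,\qquad\hat v=-\phi_v(A,\lambda)A^{-1}(M_{11}\hat z+M_{12}x).\tag{6}$$

Substitution gives $D_x=H(\lambda)x$, so the outer equation is $S(\lambda)x=0$.

At $\lambda=1$ both gains equal $1$, and (6) gives the derivatives of $z^*$ and $v^*$. Differentiating $\nabla h(x)=D_x(z^*(x),v^*(x),x)$ then yields $H(1)=\nabla^2h(x^*)$. ∎

### B.2 Proof of Theorem 3.4

On $[1,\infty)$, the matrix $H$ is real, symmetric, continuous and bounded. Hence $S(\lambda)$ is positive definite for large $\lambda$, while $S(1)=\beta_x(1)\nabla^2h(x^*)$ has $\iota$ negative eigenvalues. For each $j\le\iota$, the $j$-th smallest eigenvalue of $S$ thus vanishes at some $\lambda_j>1$. If several $\lambda_j$ coincide, the kernel at that point has at least that dimension. Lemma 3.3 gives the first claim.

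For (3), the poles are $1-\rho a<1$, and $\phi(A,1+s)A^{-1}=(A+sI/\rho)^{-1}$. For $s\ge0$ we get

$$\|W(1+s)\|\le1+\frac{\|B\|}\mu,\qquad\|W(1+s)-W(1)\|\le\frac{s\|B\|}{\rho\mu^2}.$$

Therefore $\|H(1+s)-H(1)\|\le K_0s/\rho$. At $s=\lambda_j-1$, Weyl's inequality gives $0\le s-\gamma\nu_j+\gamma K_0s/\rho$, which is the stated bound. ∎

### B.3 Proof of Theorem 3.5

#### B.3.1 A family of problems

Let $a_1,\dots,a_\ell>0$, and let $\Gamma=(\Gamma_{jl})_{0\le j,l\le\ell}$ be Hermitian. For $w=(x,z_1,\dots,z_\ell)\in\mathbb C^{\ell+1}$, set

$$G=\frac12\sum_la_l|z_l-x|^2,\qquad F=\frac12w^*\Gamma w.$$

This is a real problem with $d=2$ and $p=2\ell$. Its directions are $\mathbb C$-linear:

$$(D_z)_l=a_l(z_l-x),\qquad(D_v)_l=a_lv_l+(\Gamma w)_l,\qquad D_x=(\Gamma w)_0-\sum_la_lv_l.$$

Put $\phi_l=\phi_z(a_l,\cdot)$, $\psi_l=\phi_v(a_l,\cdot)$ and $\phi_0=\psi_0=1$. The elimination (6) gives $D_x=\mathcal H(\lambda)x$, where

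$$\mathcal H=\sum_{j,l=0}^\ell\Gamma_{jl}\psi_j\phi_l.$$

Moreover, $h(x)=\frac12\mathcal H(1)|x|^2$. It suffices to choose the $a_l$ and $\Gamma$ so that the solvers converge and

$$\boxed{\mathcal H(1)<0,\qquad\alpha_x+\beta_x\mathcal H\ \text{ has no zero in }|\lambda|\ge1.}\tag{7}$$

Indeed, the scheme is then a complex linear map of spectral radius less than $1$.

For single-loop schemes we take $a_l=\epsilon l$ and write

$$X=k_v/\epsilon,\qquad Y=k_z/\epsilon,\qquad\Pi(X)=\prod_{l=1}^\ell(X+l).$$

Then $\psi_l=l/(l+X)$ and $\phi_l=l/(l+Y)$ for $l\ge1$. The functions $1$ and $l/(l+X)$ form a real basis of $\{g/\Pi:\deg g\le\ell\}$. A real change of basis preserves Hermitian matrices, so we can realize every function

$$\mathcal H=\frac{f(X,Y)}{\Pi(X)\Pi(Y)},\qquad f=\sum_{j,l=0}^\ell f_{jl}X^jY^l,\quad f_{lj}=\overline{f_{jl}}.\tag{8}$$

The linear map $f\mapsto\Gamma$ depends only on $\ell$.

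#### B.3.2 Gradient steps

Take $\ell=2$ and $\epsilon=1/(4\max(\rho_z,\rho_v))$, so that the poles lie in $[1/2,1)$. With $s=\lambda-1$, we have $X=\tau s$ and $Y=\sigma s$, where $\tau=1/(\epsilon\rho_v)$ and $\sigma=1/(\epsilon\rho_z)$ are distinct. For $0<\delta\le1/5$, let

$$P(s)=(s+\delta e^{\mathrm i\pi/3})^4(s+4\delta e^{-\mathrm i\pi/3}).$$

Its roots satisfy $|1+s|<1$, since $|1-be^{\pm\mathrm i\pi/3}|^2=1-b+b^2$. Its constant term is $-4\delta^5$, and its coefficient of $s^4$ is $4\delta$. Consequently

$$(\sigma\tau)^2P(s)-s\,\Pi(\sigma s)\Pi(\tau s)=\sum_{j=0}^4N_js^j$$

with $N_0$ and $N_4$ real. In (8), choose

$$\gamma f=N_0+(c_1X+\bar c_1Y)+(c_2X^2+\bar c_2Y^2)+XY(c_3X+\bar c_3Y)+\frac{N_4X^2Y^2}{(\sigma\tau)^2},$$

where

$$c_1\tau+\bar c_1\sigma=N_1,\qquad c_2\tau^2+\bar c_2\sigma^2=N_2,\qquad\sigma\tau(c_3\tau+\bar c_3\sigma)=N_3.$$

These equations are solvable because $c\tau+\bar c\sigma=(\tau+\sigma)\operatorname{Re}c+\mathrm i(\tau-\sigma)\operatorname{Im}c$, and likewise for the squares. We obtain

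$$s+\gamma\mathcal H=\frac{(\sigma\tau)^2P(s)}{\Pi(\sigma s)\Pi(\tau s)},$$

which proves (7).

If $1/2\le\rho_v/\rho_z\le2$, then $\sigma,\tau\in[4,8]$. The $N_j$ are bounded, and $\operatorname{Im}N_j=O(\delta^2)$. Taking $\delta=\min(1/5,|\sigma-\tau|^{1/2})$ bounds all coefficients of $\gamma f$, and hence $\gamma\|\Gamma\|$, by an absolute constant. The inner curvatures are $\epsilon$ and $2\epsilon$, which gives the claims on $G$.

#### B.3.3 Arbitrary rules

We need stable polynomials with a negative constant term and many real coefficients at both ends.

**Lemma B.1.** *For every $r\ge1$, there are $\ell\ge r$ and a monic polynomial $P$ of degree $2\ell+1$ with the following properties. Its roots have negative real part, $P(0)=-1$, and its coefficient of $s^j$ is real unless $r\le j\le2\ell-r$.*

*Proof.* Consider the curve $\Lambda(\theta)=(\theta,\sin\theta,\dots,\sin r\theta)$ on $(-\pi/2,\pi/2)$. It is odd, so finite sums of its values form a subgroup of $\mathbb R^{r+1}$. The functions $1,\cos\theta,\dots,\cos r\theta$ are linearly independent, so some $r+1$ values of $\Lambda'$ form a basis. By the inverse function theorem, the subgroup has nonempty interior. It is therefore all of $\mathbb R^{r+1}$.

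Hence there are finitely many $\theta_j\in(-\pi/2,\pi/2)$ with

$$\sum_j\theta_j=\pi,\qquad\sum_j\sin(l\theta_j)=0\quad(1\le l\le r).$$

Append zeros until their number is $2\ell+1$ with $\ell\ge r$, and let $P=\prod_j(s+e^{\mathrm i\theta_j})$. Its roots have negative real part and $P(0)=-1$. The first $r$ power sums of the $e^{\mathrm i\theta_j}$ are real, and so are those of their inverses. By Newton's identities, the highest $r+1$ and lowest $r+1$ coefficients of $P$ are real. ∎

**Construction.** Each symbol vanishes at $1$, with derivative $\alpha'(1)/\beta(1)>0$. Let $\sigma,\tau,\omega$ be these derivatives for $z,v,x$. Since the scheme is unmatched,

$$k_v-k_z=c(\lambda-1)^r+O(|\lambda-1|^{r+1})$$

for some $r\ge1$ and some real $c\ne0$. Take $P$ and $\ell$ from Lemma B.1. Then

$$\omega(\sigma\tau)^\ell P(s)-\omega s\,\Pi(\sigma s)\Pi(\tau s)=R_1(s)+\mathrm ics^rR_2(s),\tag{9}$$

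where $R_1$ and $R_2$ are real polynomials of degrees at most $2\ell$ and $2\ell-2r$.

At $(X,Y)=(\tau s,\sigma s)$, the polynomial $X^jY^l+X^lY^j$ is a positive multiple of $s^{j+l}$. So there are real symmetric polynomials $g_1,g_2$ with $g_j(\tau s,\sigma s)=R_j(s)$, of degrees at most $\ell$ and $\ell-r$ in each variable. They do not depend on $\epsilon$. The polynomial

$$f=\epsilon\big[g_1(X,Y)+\mathrm i\epsilon^{1-r}(X-Y)g_2(X,Y)\big]$$

is admissible in (8), and it gives $\mathcal H(1)=\epsilon R_1(0)/\Pi(0)^2<0$.

The solvers converge for small $\epsilon$. Indeed, one root of $\alpha+a\beta$ is $1-a/k'(1)+O(a^2)$, and the others stay inside the unit disc as $a\to0$. It remains to exclude zeros $\lambda=1+\epsilon s$ with $|\lambda|\ge1$. Below, $C$ denotes constants independent of $\epsilon$ and $s$.

**Large $s$.** For $|\lambda|\ge1$ and $\lambda\ne1$, the three symbols satisfy

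$$\Big|\frac1k\Big|\le\frac C{|\lambda-1|},\qquad\Big|\frac1{k_z}-\frac1{k_v}\Big|\le C|\lambda-1|^{r-2}.$$

The first bound holds because $(\lambda-1)\beta/\alpha$ is bounded on $|\lambda|\ge1$. The second follows from the definition of $r$ near $1$, and from the first bound elsewhere. Thus

$$|1/X|,\ |1/Y|\le C/|s|,\qquad|1/Y-1/X|\le C\epsilon^{r-1}|s|^{r-2}.$$

Once $|s|$ exceeds a constant, we have $|X|,|Y|\ge2\ell$ and $|\Pi(X)\Pi(Y)|\ge|XY/4|^\ell$. It follows that

$$\frac{|\mathcal H|}\epsilon\le C+C\epsilon^{1-r}\Big|\frac1Y-\frac1X\Big|\,|XY|^{1-r}\le C+C|s|^{-r}.$$

This extends by continuity to the points where $X$ or $Y$ is infinite. Hence $|\mathcal H/k_x|\le C/|s|$. So there is $s_0$, independent of $\epsilon$, such that $\alpha_x+\beta_x\mathcal H=\alpha_x(1+\mathcal H/k_x)$ has no zero with $|\lambda|\ge1$ and $|s|\ge s_0$.

**Bounded $s$.** Suppose there are zeros $1+\epsilon s_\epsilon$ of modulus at least $1$, with $|s_\epsilon|\le s_0$, along a sequence $\epsilon\to0$. Then $\operatorname{Re}s_\epsilon\ge-\epsilon s_0^2/2$, so a subsequence converges to some $s$ with $\operatorname{Re}s\ge0$. Along it,

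$$X\to\tau s,\qquad Y\to\sigma s,\qquad k_x/\epsilon\to\omega s,\qquad\epsilon^{1-r}(X-Y)\to cs^r.$$

Using (9), we find

$$0=\frac{k_x+\mathcal H}{\epsilon}\longrightarrow\frac{\omega(\sigma\tau)^\ell P(s)}{\Pi(\sigma s)\Pi(\tau s)}\ne0.$$

This contradiction proves (7) for small $\epsilon$.

#### B.3.4 Nested schemes

For small $a>0$, each residual polynomial is either zero or strictly decreasing with values in $(0,1)$. Also, $q_z-q_v$ has a constant nonzero sign. Take $\ell=2$, with $a_1\ne a_2$ close to each other in this range. The solvers converge, and the nonzero numbers among $q_z(a_l),q_v(a_l)$ are distinct. They form a set $\mathcal Q$ with four elements, or two if one solve is exact.

Let $\sigma_l$ and $\tau_l$ be the values of $q/(1-q)$ at $a_l$ for the two solvers. Then $\sigma_l\ne\tau_j$ for all $j,l$, and the constant sign gives $\sigma_1\sigma_2\ne\tau_1\tau_2$. With $s=1-1/\lambda$,

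$$\phi_l=\frac1{1+\sigma_ls},\qquad\psi_j=\frac1{1+\tau_js},\qquad\psi_j\phi_l=\frac{\sigma_l\phi_l-\tau_j\psi_j}{\sigma_l-\tau_j}.$$

The real part of $\Gamma$ provides $1$, $\phi_l+\psi_l$ and $\phi_l\psi_l$. Since $\sigma_l+\tau_l>0$, it provides every real combination of $1,\phi_1,\psi_1,\phi_2,\psi_2$.

The imaginary part provides $\mathrm i$ times every real combination of $\phi_1-\psi_1$, $\phi_2-\psi_2$ and $\psi_1\phi_2-\psi_2\phi_1$. Modulo the first two functions, the third equals

$$\frac{\sigma_1\sigma_2-\tau_1\tau_2}{(\sigma_2-\tau_1)(\sigma_1-\tau_2)}\,(\phi_2-\phi_1).$$

We can therefore realize every function

$$c_0+\sum_{l=1}^2(c_l\phi_l+c_l'\psi_l)\qquad\text{with }c_0\in\mathbb R,\quad\sum_{l=1}^2(c_l+c_l')\in\mathbb R.\tag{10}$$

Let $\zeta=1-\frac12e^{\mathrm i\pi/3}$, so that $|\zeta|^2=3/4$ and $(1-\zeta)^3=-1/8$. Define $\mathcal H$ by

$$\lambda-1+\gamma\mathcal H(\lambda)=\frac{\lambda^{|\mathcal Q|-2}(\lambda-\zeta)^3}{\prod_{q\in\mathcal Q}(\lambda-q)}.$$

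It satisfies (7). It is bounded at infinity and has simple poles in $\mathcal Q$. Hence it equals $\mathcal H(0)$ plus a complex combination of the gains $\lambda(1-q)/(\lambda-q)$, $q\in\mathcal Q$.

If $|\mathcal Q|=4$, then $c_0=\mathcal H(0)=1/\gamma$ is real. If $|\mathcal Q|=2$, the exact solver has gain $1$, so we count $\mathcal H(0)$ as its coefficient and take $c_0=0$. In both cases, the other coefficients sum to the real number $\mathcal H(1)-c_0$. Thus $\mathcal H$ has the form (10), and Theorem 3.5 is proved. ∎

### B.4 Proof of Theorem 3.6

We use a standard cone estimate and an averaging lemma in the style of [3].

**Lemma B.2.** *Let $\mathcal T$ be a real matrix of spectral radius greater than $1$. There are $\delta>0$ and a vector $\mathbf e$ such that $\mathcal T_k\cdots\mathcal T_1\mathbf e$ is unbounded whenever $\|\mathcal T_k-\mathcal T\|\le\delta$ for all $k$.*

*Proof.* Write vectors as $(w_1,w_2)$, according to the eigenvalues of modulus greater than $1$ and at most $1$. For small $b>0$, there are norms with $\|\mathcal Tw_1\|\ge(1+3b)\|w_1\|$ and $\|\mathcal Tw_2\|\le(1+b)\|w_2\|$. Use the maximum of the two norms, and perturb $\mathcal T$ by at most $b$. If $\|w_2\|\le\|w_1\|$, the image satisfies $\|w_1^+\|\ge(1+2b)\|w_1\|\ge\|w_2^+\|$. Any $\mathbf e=(w_1,0)\ne0$ therefore works. ∎

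Let $t_0=0$, and let $t_{k+1}$ be the first $t$ with $\sum_{t_k\le s<t}\eta_s\ge1$.

**Lemma B.3.** *Let $J_t$ be bounded i.i.d. matrices with mean $J$. On block $k$, define $\Psi_{t_k}=I$ and $\Psi_{t+1}=(I-\eta_tJ_t)\Psi_t$. Almost surely,*

$$\max_{t_k\le t\le t_{k+1}}\Big\|\Psi_t-\exp\Big(-J\sum_{t_k\le s<t}\eta_s\Big)\Big\|\to0\qquad(k\to\infty).$$

*Proof.* Since $t_k\ge k$, we have $\bar\eta_k=\sup_{t\ge t_k}\eta_t=o(1/\log k)$. On late blocks, $\sum\eta_s\le2$ and $\sum\eta_s^2\le2\bar\eta_k$. Put $Z_t=\sum_{t_k\le s<t}\eta_s(J_s-J)$. Hoeffding's maximal inequality, applied entrywise, gives

$$\mathbb P\big(\max_t\|Z_t\|>b\big)\le C\exp(-cb^2/\bar\eta_k).$$

This is summable in $k$ for every $b>0$, so $\max_t\|Z_t\|\to0$ almost surely.

The $\Psi_t$ are uniformly bounded, and $\|\Psi_{t+1}-\Psi_t\|\le C\eta_t$. Summation by parts then gives $\Psi_t=I-\sum_{t_k\le s<t}\eta_sJ\Psi_s+o(1)$, uniformly on the block. By Gronwall's inequality, $\Psi_t$ is within $o(1)$ of the Euler scheme for $\dot\Psi=-J\Psi$, whose mesh tends to zero. ∎

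**Statement 1.** Write a step as $y\mapsto y-\bar\rho\eta_tX_{ij}(y)$, where $X_{ij}$ is the sampled version of $(D_z,D_v,\xi D_x)$.

We first show that steps pull null sets back to null sets, by an argument of the kind used in [5]. For each $y$, the polynomial $c\mapsto\det(I-c\nabla X_{ij}(y))$ has at most $2p+d$ roots. In any ball, the measures of the singular sets for different $c$ therefore sum to at most $2p+d$ times its volume. So only countably many $c$ have a singular set of positive measure. After excluding countably many $\bar\rho$, every step has an invertible Jacobian almost everywhere. The claim follows from the inverse function theorem.

Let $y^*$ be a strict saddle, and let $J_t=\bar\rho\nabla X_{i_tj_t}(y^*)$, with mean $J$. By Theorem 3.4, $J$ has a negative eigenvalue, so Lemma B.2 applies to $\mathcal T=e^{-J}$. Let $U$ be a closed ball around $y^*$ on which each $\bar\rho\nabla X_{ij}$ varies by at most $\delta'\le1$. If two trajectories with the same indices stay in $U$, their difference obeys

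$$\Delta^{t+1}=\big(I-\eta_t(J_t+E_t)\big)\Delta^t,\qquad\|E_t\|\le\delta'.$$

The $E_t$ change the product over a late block by at most $C\delta'$, with $C$ deterministic. Fix $U$ so that $C\delta'\le\delta/2$. By Lemma B.3, almost surely all late block products are within $\delta$ of $\mathcal T$.

For large $k$, consider the points at time $t_k$ whose trajectories stay in $U$ forever. They form a closed set. By Lemma B.2, it meets each line parallel to $\mathbf e$ at most once, so it is null. Its preimage at time $0$ is null too.

The interiors of countably many such balls cover all strict saddles. A trajectory converging to a strict saddle eventually stays in one of them. For almost every index sequence, this happens only for a null set of initial points. Fubini's theorem concludes the proof.

**Statement 2.** Let $I-J$ be the full-batch iteration matrix for the steps $(\bar\rho_z,\bar\rho_v,\bar\gamma)$. Its spectral radius is less than $1$, so the eigenvalues of $J$ have positive real part. Choose a norm in which $\|e^{-J}\|<1$.

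The sampled directions are affine. Appending a constant coordinate makes the recursion linear, with mean matrix $\operatorname{diag}(J,0)$. Lemma B.3 then gives, almost surely and for some $c<1$,

$$\|y^{t_{k+1}}\|\le c\|y^{t_k}\|+o(1),\qquad\max_{t_k\le t\le t_{k+1}}\|y^t\|\le C\|y^{t_k}\|+o(1).$$

Hence $y^t\to0$. ∎

### B.5 Proof of Proposition 3.7

Let $\bar u$ be accumulators with $\bar u_v>\bar u_z$. They give $\rho_v<\rho_z$. Take the corresponding problem from Theorem 3.5, modified as in (4). In a suitable norm, the update of $y$ near $0$ is a uniform contraction for all $u$ near $\bar u$. While this holds, $y^t$ decays geometrically and the total increase of $u$ is $O(\|y^0\|^2)$. By induction, $y^t\to0$ from every state close enough to $(0,\bar u)$.

If $u_v^0>u_z^0$, take $\bar u=u^0$. Otherwise, let $b=\frac32\sqrt{u_z^0}$ and $\bar u=(u_z^0,b^2,u_x^0)$. Add a real inner coordinate $z'$, which appears only through a term $\frac b2z'^2$ in $G$. At $\bar u$, the new coordinates $z'$ and $v'$ have multipliers $-1/2$ and $0$, so the previous paragraph still applies.

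Start with all coordinates zero except $v'$, chosen so that $b^2v'^2=b^2-u_v^0$. One step leads exactly to $(0,\bar u)$. By continuity, all nearby initial points converge to $0$. ∎

### B.6 Proof of Theorem 3.8

Write $e_z=\|z-z^*(x)\|$ and $e_v=\|v-v^*(x)\|$. There is $L\ge\max(1,\mu)$ such that $\nabla^2_{11}G\preceq LI$, the maps $z^*$, $v^*$ and $\nabla h$ are $L$-Lipschitz, and

$$\|D_v(z,v^*(x),x)\|\le Le_z,\qquad\|D_x-\nabla h(x)\|\le L(e_z+e_v).$$

These bounds are Lemmas 3.4, 3.5 and C.1 of [7], which need only the regularity in Assumptions 3.1 and 3.2. Put $\kappa=L/\mu$ and $e=2\kappa e_z+e_v$. Strong convexity gives $\mu e_z\le\|D_z\|$ and $\mu e_v\le\|D_v\|+Le_z$. Consequently

$$\|D_z\|+\|D_v\|\le Le,\qquad e\le\frac{4\kappa}\mu\|D\|,\qquad\|\nabla h\|\le5\kappa^2\|D\|.\tag{11}$$

**Descent for small steps.** Consider a step with $\rho\le\mu/(72\kappa^2L^2)$ and $\gamma=\rho^2$. Since $\rho\le1/L$,

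$$e_z^+\le(1-\rho\mu)e_z+L\gamma\|D_x\|,\qquad e_v^+\le(1-\rho\mu)e_v+\rho Le_z+L\gamma\|D_x\|.$$

Thus $e^+\le(1-\rho\mu/2)e+3\kappa L\gamma\|D_x\|$. Convexity of the square gives

$$(e^+)^2\le\Big(1-\frac{\rho\mu}2\Big)e^2+\frac{18\kappa^2L^2\gamma^2}{\rho\mu}\|D_x\|^2.$$

Smoothness of $h$, Young's inequality and $\gamma L\le1/2$ give $h^+\le h-\frac\gamma2\|D_x\|^2+\gamma L^2e^2$. Let $V=h-\inf h+e^2$. Adding the two bounds and using (11), we obtain

$$\boxed{V^+\le V-\frac\gamma4\|D\|^2.}$$

**The accumulator is bounded.** If $u^t\to\infty$, this inequality holds for all large $t$. Then

$$\sqrt{u^{t+1}}-\sqrt{u^t}\le\gamma^t\|D(y^t)\|^2\le4(V^t-V^{t+1}),$$

and summing contradicts $V\ge0$. So $u^t$ has a finite limit $\bar u$, and $\sum_t\|D(y^t)\|^2<\infty$. The first claim follows from (11).

**Avoidance.** The update of $(y,u)$ is a composition of two maps. The first is the diffeomorphism $(y,u)\mapsto(y,u+\|D(y)\|^2)$. The second performs (3) at fixed $u$. For each $y$, its Jacobian determinant is a polynomial in $u^{-1/4}$ with constant term $1$, so it is nonzero almost everywhere. The update therefore pulls null sets back to null sets.

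If $x^t$ converges to a strict saddle, then (11) shows that $(y^t,u^t)\to(y^*,\bar u)$. The Jacobian at this fixed point is $\operatorname{diag}(\mathcal J,1)$. Its spectral radius exceeds $1$ by Theorem 3.4, whatever the value of $\bar u$. As in B.4, Lemma B.2 shows that the states staying forever in a small ball around it form a null set. A countable cover of all such fixed points gives the second claim.

**Convergence.** By (11) and $\gamma^t\le1$, we have $h(x^{t+1})-h(x^t)\le(5\kappa^2+L/2)\|D(y^t)\|^2$. If $h$ is coercive, $x^t$ is therefore bounded. Its increments tend to zero, so its limit points form a connected set of stationary points. Nondegenerate stationary points are isolated, so $x^t$ converges. For almost every initialization the limit has index zero, and it is then a strict local minimizer. ∎
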